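# The Number of Non-Shrinkage Directions in Partial Least Squares

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Partial least squares regression (PLS) multiplies each principal coordinate of the least squares estimate by a filter factor that depends on the response. We ask how many PLS factors are needed before some response can bring $N$ given filter factors within $\delta\le 1/2$ of one. When the corresponding singular values are distinct and log-convex, an explicit formula gives the answer up to an additive term of order $\log(N/\delta)$. The upper bound does not need log-convexity. For singular values $1/j$, fixed $\delta$ and enough predictors, the longest run of leading directions that $m$ factors can leave unshrunk to this tolerance has length $(2/\pi+o(1))m^2/\operatorname{arcosh}(1/\delta)$. Under geometric decay, the number of such directions exceeds $m$ by an amount bounded in $m$. The formula also gives the worst-case iteration count of conjugate gradients on a log-convex spectrum, in exact arithmetic and to the same accuracy.

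Key words: conjugate gradients, discrete Chebyshev approximation, filter factors, logarithmic potential, partial least squares, Ritz values

## 1. Introduction

Principal components regression with $m$ components agrees with least squares (LS) along exactly $m$ principal directions. The corresponding count for PLS is harder to find, because its filter factors are values of a polynomial that depends on the response. With distinct singular values, at most $m$ of them can equal one. Lingjærde & Christophersen (2000, section 5.4) asked whether more can be close to one. Their theorem 6 limits this when $m$ filter factors are already within $(\delta^*/2\lambda_1)^m$ of one, where $\delta^*$ is a minimal eigenvalue gap and $\lambda_1$ is the largest eigenvalue. That tolerance decreases at least exponentially with $m$. Other studies describe sign patterns and give explicit representations of the filter factors and their range (Butler & Denham, 2000; Krämer, 2007; Blazère *et al.*, 2014; Foschi, 2025), but not the count at a fixed tolerance.

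The question leads to the approximation problem that governs conjugate gradients (Greenbaum, 1979). Classical bounds spend one iteration on each outlying eigenvalue and use a Chebyshev polynomial for the rest (Jennings, 1977; Axelsson & Lindskog, 1986). Beckermann & Kuijlaars (2001) obtained $m$th-root asymptotics from constrained equilibrium measures. Beckermann & Helart (2017) proved a finite-size upper bound, with a universal constant factor, for a class of spectra with small outliers. Under power-law conditions, Velikanov & Yarotsky (2022) found the correct convergence exponents. At a fixed tolerance, however, even a constant factor in the approximation error changes the leading term of the number of factors. A finer estimate is needed, including a lower bound on the discrete spectrum itself.

This paper supplies such a lower bound for log-convex singular values, together with a matching construction (theorem 2). Polynomial and geometric decay are both covered. The construction shows that the number of non-shrinkage directions can grow faster than any multiple of $m$, and the lower bound shows where this growth stops.

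## 2. Preliminaries

Let $X$ be an $n\times p$ matrix with singular values $\sigma_1>\dots>\sigma_p>0$, left singular vectors $u_i$ and right singular vectors $v_i$. Write $\lambda_i=\sigma_i^2$. By a *response* we mean a vector $y$ whose Fourier coefficients $f_i=u_i^{\mathrm T}y$ are all non-zero.

For $1\le m\le p$, the PLS estimate minimizes $\|y-Xb\|_2$ over the span of $(X^{\mathrm T}X)^kX^{\mathrm T}y$, $0\le k<m$ (Helland, 1988). Let $\mathcal P_m$ be the set of real polynomials $r$ of degree at most $m$ with $r(0)=1$. Then

$$
\hat b_{\rm PLS}=\sum_{i=1}^p\omega_i^{(m)}\frac{f_i}{\sigma_i}v_i,\qquad \omega_i^{(m)}=1-r_m(\lambda_i), \tag{1}
$$

where $r_m$ minimizes $\sum_i f_i^2r(\lambda_i)^2$ over $\mathcal P_m$. The zeros of $r_m$ are the Ritz values.

Throughout, $0<\delta\le1/2$ and
$$D=\operatorname{arcosh}(1/\delta),$$
so that $1<D\le2\log(1/\delta)$. We call $v_i$ a *non-shrinkage direction* if $|\omega_i^{(m)}-1|<\delta$. The letter $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

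## 3. Filter factors close to one

Let $S$ be a set of $N\ge2$ eigenvalues. Define $m_\delta(S)$ as the least $m$ for which some response makes every direction belonging to $S$ a non-shrinkage direction. When discussing one such set, we relabel it as $\lambda_1>\dots>\lambda_N$ and put $\gamma_j=\log(\sigma_j/\sigma_{j+1})$.

The set is *log-convex* if $\gamma_1\ge\dots\ge\gamma_{N-1}$. A set $S'$ of $N$ positive numbers is a *contraction* of $S$ if $\gamma_j'\le\gamma_j$ for all $j$. Finally, put

$$
E_m(S)=\min_{r\in\mathcal P_m}\max_{\lambda\in S}|r(\lambda)|, \tag{2}
$$

which is zero for $m\ge N$. The following facts are essentially known. Part (a) and the weights used in (c) are due to Greenbaum (1979).

**Theorem 1**

*(a) For $1\le m<N$,*
$$
\frac1{E_m(S)}=\min_{J\subseteq S,\ |J|=m+1}\ \sum_{t\in J}|\ell_t|,\qquad \ell_t=\prod_{u\in J\setminus\{t\}}(1-t/u)^{-1}.
$$
*The minimizer in (2) satisfies $r(t)=E_m(S)\operatorname{sign}\ell_t$ on a minimizing $J$. In particular, it has $m$ simple zeros in $(\lambda_N,\lambda_1)$.*

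*(b) If $S'$ is a contraction of $S$, then $E_m(S')\le E_m(S)$.*

*(c) For $1\le m\le p$, some response makes all directions belonging to $S$ non-shrinkage directions with $m$ factors if and only if $E_m(S)<\delta$.*

*Proof.* Part (b) follows from (a), since a contraction increases none of the numbers $|1-t/u|$. Necessity in (c) follows from (1).

For sufficiency when $m<N$, take squared Fourier coefficients $|\ell_t|$ on a minimizing $J$ and zero elsewhere. Let $r$ be the minimizer in (2), and let $q$ have degree at most $m$ with $q(0)=0$. Lagrange interpolation gives
$$\sum_{t\in J}|\ell_t|r(t)q(t)=E_m(S)q(0)=0,$$
so $r_m=r$. When $m\ge N$, take non-zero coefficients on exactly $m$ eigenvalues that include $S$. Then $r_m$ vanishes on $S$.

In both cases at least $m$ weights are positive, so $r_m$ depends continuously on the weights. The zero coefficients may therefore be replaced by small non-zero ones. □

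Thus $m_\delta(S)$ is the least $m$ with $E_m(S)<\delta$, whatever the eigenvalues outside $S$ are.

## 4. A continuous model for the Ritz values

The proofs compare the zeros of a polynomial with a measure that follows the eigenvalues above a cut-off, scaled to be 1, and has constant potential below it. This idea comes from Rakhmanov (1996) and Beckermann & Kuijlaars (2001). We derive the properties that we need.

Put $w(\lambda)=(1-1/\lambda)^{1/2}$. Let $\xi$ be a finite measure on $(1,\infty)$ with bounded support, and let $\tau>0$ satisfy

$$
\int(1/w-w)\,d\xi\le\tau. \tag{3}
$$

Set $m=\tau+\int w\,d\xi$. For $0\le\alpha\le\pi/2$, and for complex $|\alpha|\le1/2$, define
$$
\phi(\alpha)=2m\alpha-2\int\arctan(w\tan\alpha)\,d\xi .
$$
Let $\nu$ be the image on $[0,1]$ of $\phi'(\alpha)\,d\alpha/\pi$ under $x=\sin^2\alpha$, and put
$$
\mu=\nu+\xi,\qquad U(z)=\int\log|1-z/t|\,d\mu(t).
$$

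**Lemma 1**

*(a) We have $|\phi'(\alpha)-2\tau|\le2\tau|\sin\alpha|^2$. Moreover, $0\le\phi'\le2\tau$ for real $\alpha$, and $\phi'\ge2\tau$ for imaginary $\alpha$. The measure $\mu$ has mass $m$, and $\mu([0,t])\le\tau\sqrt t$ for $t\le1$.*

*(b) The function $U$ vanishes on $[0,1]$. For $|\alpha|\le1/2$ we have $U(\sin^2\alpha)=|\operatorname{Im}\phi(\alpha)|$, and $\operatorname{Im}\phi(\alpha)$ has the sign of $\operatorname{Im}\alpha$.*

*(c) Suppose that equality holds in (3) and that $d\xi=\rho(\lambda)\,d\lambda/\lambda$, with $\rho$ non-increasing and $\rho(1+)=\rho_0<\infty$. Then $\tau\le2\rho_0$, $d\mu\le\rho_0\,dt/t$, and $U\ge0$ on $(0,\infty)$.*

*Proof.* With $x=\sin^2\alpha$, differentiation gives

$$
\tfrac12\phi'(\alpha)=m-\int\frac{w\lambda}{\lambda-x}\,d\xi=\tau-x\int\frac{w}{\lambda-x}\,d\xi. \tag{4}
$$

For $|x|\le1$ we have $w/|\lambda-x|\le w/(\lambda-1)=1/w-w$. This proves the bounds on $\phi'$. The rest of (a) follows from $\phi(\pi/2)/\pi=m-\xi((1,\infty))$ and $\arcsin\sqrt t\le\pi\sqrt t/2$.

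For (b), we use the standard balayage formulas for an interval (Saff & Totik, 1997, section II.4). The equilibrium measure of $[0,1]$ is $2\,d\alpha/\pi$, and the balayage of a unit mass at $\lambda>1$ has density $w\lambda/(\lambda-x)$ with respect to it. By (4),
$$
U(z)=m\,g(z,\infty)-\int g(z,\lambda)\,d\xi(\lambda),\qquad g(z,\lambda)=\log\left|\frac{w(z)+w(\lambda)}{w(z)-w(\lambda)}\right|,
$$
where $g$ is the Green function of the complement of $[0,1]$ and $\operatorname{Re}w(z)\ge0$. For $z=\sin^2\alpha$ with $\operatorname{Im}\alpha>0$ we have $w(z)=i\cot\alpha$, so $g(z,\lambda)=2\operatorname{Im}\arctan(w(\lambda)\tan\alpha)$. Also $\operatorname{Re}\phi'>0$ on the disc, by (a). This proves (b).

In (c) we have $m=\int d\xi/w$, and (4) becomes
$$
\tfrac12\phi'(\alpha)=(1-x)\int_1^\infty\frac{\rho(\lambda)\,d\lambda}{(\lambda-x)\sqrt{\lambda(\lambda-1)}}
\le\rho_0\int_0^1\frac{2(1-x)\,dw}{1-x+xw^2}=2\rho_0\,\alpha\cot\alpha .
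$$
Letting $\alpha\to0$ gives $\tau\le2\rho_0$. Since $dx/x=2\cot\alpha\,d\alpha$, we also get $d\nu\le\rho_0\,dx/x$.

Finally, for $z>1$ and $1<\lambda\le\infty$, an elementary integration shows that
$$
g(z,\lambda)=\int_1^{\min(z,\lambda)}\frac{db}{b\sqrt{(1-b/z)(1-b/\lambda)}} .
$$
Put

$$
m(b)=\int_1^\infty\frac{\rho(bt)\,dt}{\sqrt{t(t-1)}}. \tag{5}
$$

This function is non-increasing, and $m(1)=m$. By Tonelli's theorem,
$$
U(z)=\int_1^z\frac{m-m(b)}{b\sqrt{1-b/z}}\,db\ge0. \qquad\square
$$

The next lemma is a coarse version of the usual discretization of a potential (see Totik, 1994).

**Lemma 2**

*Let $F$ be the distribution function of a measure on $(0,\infty)$ with bounded support and integer mass $l$, and suppose $F(t)\le\tau\sqrt t$ for $t\le1$. Let $\Pi(z)=\prod_{k=1}^l(1-z/t_k)$ with $t_k>0$. Suppose that $\Delta(t)=\#\{k:t_k\le t\}-F(t)$ satisfies $|\Delta|\le\min(2,F)$. Then, for $0<\eta\le1$ and $\eta\le|\arg z|\le\pi$,*
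$$
\log|\Pi(z)|=\int\log|1-z/t|\,dF(t)+\int_1^{\max(1,|z|)}\Delta(t)\frac{dt}t+O\!\left(\log\frac{2+\tau}\eta\right).
$$

*Proof.* Integration by parts gives
$$
\int\log|1-z/t|\,d\Delta(t)=\int_0^\infty\Delta(t)\operatorname{Re}\frac z{z-t}\,\frac{dt}t .
$$
Replacing $z/(z-t)$ by the indicator of $t<|z|$ changes this by at most
$$
2\int_0^\infty\frac{\min(t,|z|)}{|z-t|}\frac{dt}t=4\int_0^1\frac{du}{|e^{i\arg z}-u|}=O(\log(2/\eta)).
$$
The range $t\le1$ then contributes at most $\int_0^1\min(2,\tau\sqrt t)\,dt/t=O(\log(2+\tau))$. □

From now on $c=1/100$.

**Lemma 3**

*Let $\tau_1\ge\pi/c$. Let $\zeta$ be odd and analytic for $c\le|\alpha|\le3c$, real for real $\alpha$, and such that $|\zeta'-2\tau_1|\le\tau_1/2$. Then there is an $\alpha_1\in[c,2c]$ with $\zeta(\alpha_1)\in\pi\mathbb Z$ such that*
$$|\cos\zeta|\ge e^{|\operatorname{Im}\zeta|}/3$$
*on the boundary of the square $|\operatorname{Re}\alpha|,|\operatorname{Im}\alpha|\le\alpha_1$.*

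*Proof.* The function $\zeta$ increases by more than $\pi$ on $[c,2c]$, which gives $\alpha_1$. At distance $v$ from the real axis on a vertical side, $|\operatorname{Im}\zeta|\ge3\tau_1v/2$, while $\operatorname{Re}\zeta$ is within $\tau_1v/2$ of $\pi\mathbb Z$. Integrating from the nearest corner gives $|\operatorname{Im}\zeta|\ge\tau_1\alpha_1\ge1$ on the horizontal sides. Hence, on the whole boundary,
$$\sin^2\operatorname{Re}\zeta\le\min\{1,(\operatorname{Im}\zeta)^2\}\le\tfrac12\cosh^2\operatorname{Im}\zeta .$$
Now use $|\cos\zeta|^2=\cosh^2\operatorname{Im}\zeta-\sin^2\operatorname{Re}\zeta$. □

## 5. Counting non-shrinkage directions

### 5.1. Two examples

Suppose first that $\sigma_j=e^{-\gamma j}$, and put $q=e^{-2\gamma}$. Let $\ell_0,\dots,\ell_m$ be the coefficients in theorem 1(a) for the points $1,q,\dots,q^m$. The polynomial $\sum_j\ell_jz^j$ equals one at $z=1$ and vanishes at $q,\dots,q^m$. Its coefficients alternate in sign, so evaluation at $-1$ gives
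$$\sum_j|\ell_j|=\prod_{k=1}^m\frac{1+q^k}{1-q^k}.$$
This product is familiar as the stability constant of Richardson extrapolation (Sidi, 2003). By theorem 1, PLS with $m<p$ factors can have $m+1$ non-shrinkage directions if and only if

$$
\delta>\prod_{k=1}^m\tanh(k\gamma). \tag{6}
$$

The right-hand side has a positive limit as $m\to\infty$. For this design and $m\ge2$, theorem 6 of Lingjærde & Christophersen (2000) requires a tolerance below $e^{-2\gamma m(m-2)}$.

Next let $\sigma_j=1/j$, and let $S$ consist of the first $N$ eigenvalues. Place zeros at the first $k$ of them, and treat the others with a Chebyshev polynomial of degree about $DN/(2k)$. The best $k$ gives about $\sqrt{2DN}$ factors. Thus $m$ factors can produce about $m^2/(2D)$ leading non-shrinkage directions. We shall see that this classical construction misses the truth by the factor $4/\pi$.

### 5.2. The number of factors required

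Define

$$
M_\delta(S)=\min_{s\ge0}\left\{\frac{Ds}{2\sigma_N}+\sum_{j\le N:\ \sigma_j>s}\sqrt{1-\frac{s^2}{\sigma_j^2}}\right\}. \tag{7}
$$

The first term is the Chebyshev cost of the singular values below $s$. In the second, a singular value above $s$ costs only a fraction of a factor. This form is suggested by linearizing Green function bounds of the kind studied by Beckermann & Helart (2017). The main result is that (7) is accurate to a logarithmic additive term, uniformly in the tolerance.

**Theorem 2**

*Let $S$ consist of $N\ge2$ distinct positive eigenvalues, let $0<\delta\le1/2$, and put $Q=\min\{N,\ 2+1/\min_j\gamma_j\}$. There is an absolute constant $C$ such that:*

*(a) for every $S$,*
$$m_\delta(S)\le M_\delta(S)+C\log(Q/\delta);$$

*(b) for every log-convex $S$,*
$$m_\delta(S)\ge M_\delta(S)-C\log(Q/\delta).$$

*Proof.* Part (a) is proved in Appendix A and part (b) in Appendix B. □

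The order $\log(1/\delta)$ of the error cannot be reduced. Take $N=\lceil D\rceil$ singular values in geometric progression, and let the ratio tend to one. Then $m_\delta(S)=1$ eventually, while $M_\delta(S)\to D/2$.

Part (b) needs some condition on $S$. Take two sufficiently tight clusters of $N/2$ singular values each, near $1$ and near $N$. Then $m_\delta(S)\le2$, whereas $M_\delta(S)\ge N/3$.

If the whole spectrum is log-convex, its last $N$ eigenvalues form a contraction of every other $N$-element subset. The greatest number of non-shrinkage directions, wherever they lie, is then the greatest $N$ for which these last $N$ eigenvalues have $m_\delta\le m$. Theorem 2 applies to this set. It also applies to the first $N$ eigenvalues, which are the ones retained by principal components regression.

### 5.3. Polynomial decay

**Corollary 1**

*Let $\sigma_j=j^{-\kappa}$ with $\kappa>0$, and let $S_N$ consist of the first $N$ eigenvalues. Put*
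$$
B=\int_0^1\sqrt{1-x^{2\kappa}}\,dx,\qquad A=(1+1/\kappa)(\kappa B^\kappa/2)^{1/(\kappa+1)} .
$$
*If $D\le2BN/\kappa$, then*
$$
m_\delta(S_N)=A\,(DN^\kappa)^{1/(\kappa+1)}+O(\log(N/\delta)).
$$
*For fixed $\kappa$ and $\delta$, and $p$ sufficiently large in terms of $m$, the longest run of leading non-shrinkage directions attainable with $m$ factors therefore has length*
$$
D^{-1/\kappa}(m/A)^{1+1/\kappa}\{1+O_{\kappa,\delta}(m^{-1}\log m)\}\qquad(m\to\infty).
$$

*Proof.* The set $S_N$ is log-convex. Restricting (7) to $s\ge\sigma_N$ changes the minimum by at most $D/2$. Write $s=k^{-\kappa}$ with real $0<k\le N$. By monotonicity, the sum in (7) lies between $Bk-1$ and $Bk$. The function $D(N/k)^\kappa/2+Bk$ is least at $k^{\kappa+1}=\kappa DN^\kappa/(2B)$, and this $k$ is at most $N$ by assumption. Theorem 2 gives the first formula, and inversion gives the second. □

For $\kappa=1$ we have $A=\sqrt{\pi/2}$, so the run has length asymptotic to $2m^2/(\pi D)$.

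### 5.4. Geometric decay

**Corollary 2**

*Suppose $\sigma_j/\sigma_{j+1}\ge e^\gamma$ for all $j$, where $0<\gamma\le1/D$. For every $m$ and every response, the number of non-shrinkage directions is at most*
$$
m+\frac1\gamma\log\frac1{\gamma D}+C\log\frac1{\gamma\delta}.
$$
*If all the ratios equal $e^\gamma$, then for sufficiently large $m$, and $p$ sufficiently large in terms of $m$, some response has at least*
$$
m+\frac1\gamma\log\frac1{\gamma D}-C\log\frac1{\gamma\delta}
$$
*non-shrinkage directions.*

*Proof.* By theorem 1(b), it is enough to consider a set $S$ whose $N$ singular values have common ratio $e^\gamma$. Put $G(u)=1-\sqrt{\max(0,1-u^2)}$ and $x=s/\sigma_N$. Then
$$
N-M_\delta(S)=\max_{x\ge1}\left\{\sum_{k=0}^{N-1}G(xe^{-\gamma k})-\frac{Dx}2\right\}+O(D).
$$
Comparison with an integral shows that the corresponding infinite sum is $\gamma^{-1}(\log x+1-\log2)+O(1)$. With this expression, the maximum is $\gamma^{-1}\log(1/(\gamma D))+O(1)$, attained at $x=2/(\gamma D)$. The omitted tail is non-negative, and at this $x$ it tends to zero as $N\to\infty$. Apply theorem 2 with $Q\le3/\gamma$. □

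### 5.5. The count for a given response

The construction behind theorem 1(c) uses a special response. When $S$ is the whole spectrum, we can also treat an arbitrary one. Put $\varepsilon=\min_i|f_i|/\|f\|_2$. The minimizing property of $r_m$ gives
$$|f_ir_m(\lambda_i)|\le E_m(S)\|f\|_2 .$$
Hence the first $m$ at which all $p$ directions are non-shrinkage directions lies between $m_\delta(S)$ and $m_{\varepsilon\delta}(S)$.

In the setting of corollary 1 with $\kappa$ fixed, this number is asymptotic to $A(Dp^\kappa)^{1/(\kappa+1)}$ along every sequence of problems with $\log(1/\varepsilon)=o(D)$ and $D=o(p)$.

## 6. Final remarks

Whether $m$ PLS factors can leave many more than $m$ directions unshrunk depends on the decay of the singular values. Table 1 collects the answers.

Table 1. *Largest attainable counts with $m$ factors, for $m$ large and enough predictors. The last two rows show leading terms only*

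| Singular values | Tolerance | Directions counted | Count |
|---|---|---|---|
| $e^{-\gamma j}$ | $\delta\le\prod_{k\ge1}\tanh(k\gamma)$ | all | $m$ |
| $e^{-\gamma j}$, $\gamma$ small | fixed | all | $m+\gamma^{-1}\log(1/(\gamma D))$ |
| $j^{-\kappa}$ | fixed | leading run | $D^{-1/\kappa}(m/A)^{1+1/\kappa}$ |

In exact arithmetic, $E_m(S)$ is the worst relative energy-norm error of $m$ conjugate gradient steps on a positive definite matrix with spectrum $S$ (Greenbaum, 1979). For log-convex $S$, formula (7) therefore gives the worst-case number of steps needed to bring that error below $\delta$, up to $O(\log(Q/\delta))$.

The constants in the proofs are large and have not been optimized, so the error bounds say little about the small values of $m$ common in applications. We do not know whether the term $\log Q$ is needed in theorem 2.

## Appendix A

### Proof of theorem 2(a)

We construct a polynomial that vanishes at the large eigenvalues and behaves like a cosine near the smallest one.

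*Step 1: the cut-off.* Write $a=\lambda_N$ and $M=M_\delta(S)$, and let $s$ attain the minimum in (7). If $s=0$, then $M=N\ge m_\delta(S)$. Otherwise put
$$\tau_0=\frac{Ds}{2\sigma_N},\qquad w_j=\sqrt{\max(0,1-s^2/\lambda_j)} .$$
The right derivative of the objective at $s$ is non-negative, which means that

$$
\sum_{\sigma_j>s}(1/w_j-w_j)\le\tau_0. \tag{8}
$$

In particular, at most $\sum_{\sigma_j>s}1/w_j\le M$ singular values exceed $s$.

Suppose $s<1000\sigma_N$. Multiply $\prod_{\sigma_j>s}(1-\lambda/\lambda_j)$ by the Chebyshev polynomial of degree $\lceil500D\rceil$ for $[a,10^6a]$, normalized to one at zero. The product has modulus below $\delta$ on $S$, so $m_\delta(S)\le M+500D+1$.

Assume from now on that $s\ge1000\sigma_N$, so that $\tau_0\ge500$. We have $\tau_0\le M\le N$. With $\gamma=\min_j\gamma_j$, the inequality $M\le N$ also gives
$$
\tau_0\le\sum_{j=1}^N(1-w_j)\le\sum_{j=1}^N\min(1,s^2/\lambda_j)\le1+\gamma^{-1}\{\log(2\tau_0)+\tfrac12\}.
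$$
Hence $\tau_0=O(Q^2)$.

*Step 2: the zeros.* Use the variable $x(\lambda)=(\lambda-a)/(s^2-a)$. Let $\xi$ have a unit mass at each $x_j=x(\lambda_j)>1$. For these indices,
$$
w_j\le w(x_j)=\frac{w_j}{\sqrt{1-a/\lambda_j}}\le w_j+\frac a{s^2}(1-w_j^2).
$$
Choose $\tau\in[\tau_0,\tau_0+1)$ so that $m=\tau+\int w\,d\xi$ is an integer. By (8), condition (3) holds, and
$$m\le M+1+a\tau_0/s^2\le M+1+D .$$

The measure $\nu$ of section 4 has integer mass. Let $t_k$ be the points where its distribution function equals $k-1/2$, and set
$$
\Pi(z)=\prod_k(1-z/t_k),\qquad P(z)=\Pi(z)\prod_{x_j>1}(1-z/x_j).
$$
Then $P$ has degree $m$. We claim that

$$
|P(z)|\le e^{L+U(z)}\quad(|z|\le1),\qquad L=C\log\tau. \tag{9}
$$

For $|\arg z|\ge\eta=\tau^{-2}$, this is lemma 2 applied to $\nu$. For the remaining $z$, put $z'=|z|e^{i\eta}$. Since $|1-z/t|$ increases with $|\arg z|$, we have $|\Pi(z)|\le|\Pi(z')|$. Since $\nu$ is at most $\tau$ times the equilibrium measure,
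$$
\int\log\left|\frac{1-z'/t}{1-z/t}\right|d\nu\le\int\log\left|\frac{1-z'/t}{1-|z|/t}\right|d\nu\le\tau g(z',\infty)=O(\tau\sqrt\eta)=O(1).
$$
This proves (9).

*Step 3: removing the factor $e^L$.* Apply lemma 3 with $\zeta=\phi$ and $\tau_1=\tau$. In the resulting square, $\phi$ is real only for real $\alpha$. Therefore $P(\sin^2\alpha)$ and $\cos\phi(\alpha)$ have the same simple zeros there. Their quotient $\Gamma$ is even, analytic and zero-free, with $\Gamma(0)=1$.

By (9), lemma 1(b) and the maximum principle, $\log|\Gamma|\le L+\log3$ in the square. Put $K=\lceil6(L+\log3)/c^2\rceil$. The Borel–Carathéodory inequality in the variable $\alpha^2$ gives
$$
|\log\Gamma(\alpha)|\le\frac{2|\alpha|^2}{c^2-|\alpha|^2}(L+\log3)\le\tfrac12K|\alpha|^2\qquad(|\alpha|\le c/2).
$$

Let $R(z)=P(z)(1-z)^K$, and recall that $\cos^{2K}\alpha\le e^{-K\alpha^2}$ on $[0,\pi/2]$. For $0\le\alpha\le c/2$, the last estimate gives $|R(\sin^2\alpha)|\le1$. For $c/2\le\alpha\le\pi/2$, (9) gives $|R(\sin^2\alpha)|\le e^{L-Kc^2/4}\le1$. Thus $|R|\le1$ on $[0,1]$, and $R$ vanishes at every $x_j>1$.

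Finally, $x(0)=\sin^2(i\beta)$, where $\tanh\beta=\sigma_N/s$ and $0<\beta\le c/2$. By lemma 1(a),
$$
|R(x(0))|\ge\cosh(2\tau\beta)\,e^{-K\beta^2/2}\cosh^{2K}\beta\ge\cosh(2\tau\beta)>\cosh D=1/\delta .
$$
The polynomial $R(x(\lambda))/R(x(0))$ shows that $E_{m+K}(S)<\delta$. Since $m+K\le M+1+D+O(\log Q)$, the result follows. □

## Appendix B

### Proof of theorem 2(b)

We first bound the extremal polynomial up to a polynomial factor, by interpolation at selected eigenvalues. We then remove that factor by counting intersections with a cosine, a device that goes back to Duffin & Schaeffer (1937).

*Step 1: the cut-off.* Put $m=m_\delta(S)$ and $a=\lambda_N$. Since $M_\delta(S)\le N$, we may assume $1\le m<N$. Let $r$ be the minimizer in (2). Then $|r|<\delta$ on $S$, all zeros of $r$ exceed $a$, and $0<r\le1$ on $[0,a]$.

Call the intervals $[\lambda_{j+1},\lambda_j)$ *gaps*, and measure their lengths on the logarithmic scale. Let $\rho=1/(2\gamma_j)$ on the $j$th gap and $\rho=0$ on $[\lambda_1,\infty)$. Log-convexity says that $\rho$ is non-increasing, and $\rho\,d\lambda/\lambda$ gives each gap unit mass.

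The function (5) is continuous, is at least $N-1$ at $a$, and vanishes at $\lambda_1$. It therefore equals $m$ at some $b\in[a,\lambda_1)$. Rescale so that $b=1$. Use section 4 with $d\xi=\rho\,d\lambda/\lambda$ on $(1,\infty)$ and equality in (3), and write $\rho_0=\rho(1)$ and $h=1/\rho_0$.

By lemma 1(c), each gap has $\mu$-mass at most one. Gaps meeting $[a,1]$ have length at most $h$, and gaps in $[1,\infty)$ have length at least $h$. Since $w$ is increasing,
$$\sum_{\lambda_j>1}w(\lambda_j)\le1+\int w\,d\xi=1+m-\tau .$$
Taking $s=1$ in (7), we see that it suffices to prove

$$
\frac D{2\sqrt a}\le\tau+C\log(Q/\delta). \tag{10}
$$

*Step 2: a coarse bound.* We show that, for an absolute constant $C_1$,

$$
|r(z)|\le e^{L+U(z)}\quad(|z|\le1),\qquad L=C_1L_0,\quad L_0=\log(2+\rho_0). \tag{11}
$$

Let $F$ be the distribution function of $\mu$. For $1\le k\le m$, let $q_k$ be the least point with $F(q_k)=k$. Let $t_k$ be the least point of $(0,a]\cup S$ that is not below $q_k$. Because a gap has mass at most one, $t_k<q_{k+1}$ for $k<m$. Thus the $t_k$ are distinct, and $-\min(2,F)\le\Delta\le0$ in the notation of lemma 2.

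The nodes are separated:

$$
\log(t_{k+1}/t_k)\ge h/2. \tag{12}
$$

Indeed, $\log(q_{k+1}/q_k)\ge h$ by lemma 1(c), which proves (12) if $\log(t_k/q_k)\le h/2$. Otherwise the gap below $t_k$ is longer than $h/2$. By log-convexity, so is the gap above it.

At each eigenvalue $\lambda_j>1$, the value $F(\lambda_j)=m-j+1$ is an integer. Since gaps have mass at most one, the number of nodes up to $t$ is exactly $\lfloor F(t)\rfloor$ for $t\ge1$. Hence $1+\Delta\ge0$ there, and $1+\Delta$ has mean $1/2$ with respect to $dt/t$ on each gap in $[1,\infty)$. If $t_k$ is the $(j+1)$th smallest eigenvalue above 1, it follows that

$$
\int_1^{t_k}(1+\Delta)\frac{dt}t\ge\frac{jh}2. \tag{13}
$$

For $u>0$, $u\ne1$, we have

$$
1\le\frac{|1-ue^{i\vartheta}|^2}{(1-u)^2}=1+\frac{\sin^2(\vartheta/2)}{\sinh^2(\frac12\log u)}\le1+\frac{\vartheta^2}{\log^2u}. \tag{14}
$$

Integrating the logarithm against $d\mu\le\rho_0\,dt/t$ gives

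$$
0\le U(xe^{i\vartheta})-U(x)\le\pi\rho_0|\vartheta|\qquad(x>0). \tag{15}
$$

Put $\eta=\min(1,h/2)$ and $\Pi(z)=\prod_k(1-z/t_k)$. By (12) and (14),
$$|\Pi(t_ke^{i\eta})|\le|t_k\Pi'(t_k)|\prod_{j\ge1}(1+j^{-2}).$$
Lemma 2, (15) and lemma 1(c) now give

$$
\log|t_k\Pi'(t_k)|\ge\int_1^{\max(1,t_k)}\Delta\,\frac{dt}t-O(L_0). \tag{16}
$$

Interpolation at $0,t_1,\dots,t_m$ yields
$$
r(z)=\Pi(z)\left\{1+\sum_{k=1}^m\frac{z\,r(t_k)}{(z-t_k)\,t_k\Pi'(t_k)}\right\}.
$$
Suppose $|z|\le1$ and $|\arg z|\ge\eta$. Then $|r(t_k)|\le1$ and $|z/(z-t_k)|\le\min(1,1/t_k)/\sin\eta$. There are at most $2\rho_0$ nodes in $(0,1]$, and by (16) each contributes at most $e^{O(L_0)}$ to the sum. By (13) and (16), the other nodes together contribute at most
$$e^{O(L_0)}\sum_{j\ge0}e^{-jh/2}=e^{O(L_0)} .$$
Lemma 2 bounds $|\Pi(z)|$ by $e^{U(z)+O(L_0)}$, so (11) holds for these $z$. If $|\arg z|<\eta$, then $|r(z)|\le|r(|z|e^{i\eta})|$, because $r$ has positive zeros. Together with (15), this completes the proof of (11).

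*Step 3: reductions.* Inequality (10) is immediate whenever $a$ is bounded below by an absolute constant. We may thus assume that $\epsilon=\sqrt a\le10^{-3}$. We have $\rho_0\log(1/a)\le N-1$ and $\rho_0\le1/(2\min_j\gamma_j)$. Hence $\rho_0\le Q$ and $L=O(\log Q)$. Put
$$
D'=\min(D,10^{-5}\rho_0),\qquad\delta'=1/\cosh D'\ge\delta,\qquad K=c^{-2}(L+2D'+2).
$$
There is an absolute $\rho_*\ge10^5$ such that $\rho_0\ge\rho_*$ implies $D'\ge1$ and $K\le\rho_0$.

If $\rho_0<\rho_*$, then (11) and (15) give $r(-1)=O(1)$. With $\theta_j$ denoting the zeros of $r$,
$$
\tfrac12<1-r(a)\le a\sum_j\theta_j^{-1}\le a\,r(-1).
$$
So $a$ is bounded below, and (10) holds. Assume from now on that $\rho_0\ge\rho_*$.

We next compress the bottom of the spectrum. Define
$$
\chi(u)=\begin{cases}\epsilon+u^2/(4\epsilon),&0\le u\le2\epsilon,\\ u,&u\ge2\epsilon,\end{cases}
$$
and form $S'$ by replacing each $ae^u\in S$ with $ae^{\chi(u)}$. The function $\chi$ is increasing, convex and 1-Lipschitz. Thus $S'$ is a log-convex contraction of $S$, with least element $a'=ae^\epsilon$.

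The gap containing 1 and all higher gaps are unchanged, and so are $\xi$, $\rho_0$ and $U$. From now on let $r$ be the minimizer for $E_m(S')$. It satisfies $|r|<\delta'$ on $S'$ by theorem 1(b), and it satisfies (11) by step 2 applied to $S'$.

Put
$$
\tau_1=\tau+K\le3/h,\qquad\psi(\alpha)=\phi(\alpha)+2K\alpha,\qquad\alpha_0=\arcsin\sqrt{a'},\qquad\psi_0=\psi(\alpha_0).
$$
In steps 4 and 5 we prove that

$$
\psi_0\ge D'-324\epsilon. \tag{17}
$$

For this purpose we may assume $\psi_0\le D'$.

*Step 4: counting zeros.* Let $\zeta=(\psi^2-\psi_0^2)^{1/2}$ and
$$
H(\alpha)=\delta'\exp(162\epsilon+K\alpha^2)\cos\zeta(\alpha).
$$
This function is even and analytic for $|\alpha|\le1/2$.

For $c\le|\alpha|\le3c$, lemma 1(a) gives $|\psi|\ge\tau_1c\ge200D'$. The branch $\zeta=\psi(1-\psi_0^2/\psi^2)^{1/2}$ therefore satisfies $|\zeta-\psi|\le D'$ and the conditions of lemma 3. Take the square supplied by that lemma, and write $\zeta(\alpha_1)=l\pi$.

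On its boundary, $\operatorname{Re}(\alpha^2)+2|\operatorname{Im}\alpha|\ge c^2$. Also $|\operatorname{Im}\psi|=|\operatorname{Im}\phi|+2K|\operatorname{Im}\alpha|$ and $\delta'\ge e^{-D'}$. By (11) and lemma 1(b), we obtain on the boundary
$$
|H(\alpha)|\ge\tfrac13\exp\{Kc^2-2D'+|\operatorname{Im}\phi|\}>e^{L+|\operatorname{Im}\phi|}\ge|r(\sin^2\alpha)|.
$$

The zeros of $H$ in the square solve $\psi^2=\psi_0^2+(k-\frac12)^2\pi^2$. They are real and simple, and there are $2l$ of them. By Rouché's theorem, the even function
$$Z(\alpha)=H(\alpha)-r(\sin^2\alpha)$$
has exactly $2l$ zeros in the square.

*Step 5: locating the zeros.* For real $\alpha_0<\alpha\le4c$, write $x=\sin^2\alpha=ae^{\chi(u)}$ and $v=\log(x/a')$. Then $\chi'(u)^2=\min(1,v/\epsilon)$. Since $\tau_1\le\psi'\le2\tau_1$ on $[0,4c]$,
$$\zeta^2\ge\tau_1^2(\alpha^2-\alpha_0^2)\ge\tau_1^2(x-a').$$
It follows that
$$
\frac{d\zeta}{du}=\frac{\psi\psi'\tan\alpha}{2\zeta}\,\chi'(u)\le\frac{3\tau_1x\,\chi'(u)}{\sqrt{x-a'}} .
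$$
Now $x^2/(x-a')=x+a'+a'/(e^v-1)\le2x+a'/v$, and $a'/\epsilon\le2\epsilon$. Therefore

$$
(d\zeta/du)^2\le18\tau_1^2(\alpha^2+\epsilon). \tag{18}
$$

For $1\le k<l$, let $\beta_k$ be the least $\alpha\ge\alpha_0$ with $\sin^2\alpha\in S'$ and $\zeta(\alpha)\ge k\pi$. Consecutive points of $S'$ in this range differ in $u$ by at most $h$, and $h\le\min(10^{-5},3/\tau_1)$. Hence $\beta_k\le4c$, and (18) gives
$$
\{\zeta(\beta_k)-k\pi\}^2\le162(\beta_k^2+\epsilon)<1 .
$$
Since $\cos t\ge e^{-t^2}$ for $|t|\le1$ and $K\ge162$,
$$(-1)^kH(\beta_k)\ge\delta'>|r(\sin^2\beta_k)| .$$

Put $\beta_0=\alpha_0$ and $\beta_l=\alpha_1$. We have $Z(\beta_0)>0$, because $a'\in S'$. We also have $(-1)^lZ(\beta_l)>0$, by the boundary estimate in step 4. Thus $Z$ alternates in sign at $\beta_0<\dots<\beta_l$, and has $l$ zeros in $(\alpha_0,\alpha_1)$. These zeros and their negatives account for all $2l$ zeros.

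Consequently $Z$ is positive on $[0,\alpha_0]$. The inequality $Z(0)>0$ reads
$$
\cosh D'<e^{162\epsilon}\cosh\psi_0 .
$$
The derivative of $\log\cosh$ is at least $1/2$ on $[D'-324\epsilon,D']$, so (17) follows.

*Step 6: conclusion.* We have $\psi_0\le2\tau_1\alpha_0\le2\tau_1\epsilon(1+\epsilon)$. By (17), $D'\le2\epsilon(1+\epsilon)(\tau_1+162)$, and hence
$$
\frac{D'}{2\epsilon}\le\tau+K+162+\frac{D'}2\le\tau+2K .
$$
If $D'=D$, this is (10), because $K=O(\log(Q/\delta))$. Otherwise $D'=10^{-5}\rho_0$, while $\tau+2K\le4\rho_0$. Then $1/\sqrt a\le8\cdot10^5$, and (10) holds again. □
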